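\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Exact Redundancy for Rate-Distortion\\ without the Prefix Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For prefix-free coding of a symmetric source-distortion pair, Sriramu and Wagner~\cite{SW} show that the redundancy is $\log n/(2n)$ whether the distortion constraint holds almost surely or in expectation. We show that the two constraints separate once the prefix condition is dropped, by an amount that measures how flat the rate-distortion function is. For every memoryless source with compact alphabets and a continuous distortion measure, at every level strictly between the minimum and the zero-rate distortion, we find the redundancy to within $O(1/n)$. Under the almost-sure constraint it is always $\log n/(2n)$. Under the expected constraint and for finite alphabets, it is $-\log n/(2n)$ inside a straight segment of the rate-distortion function and $O(1/n)$ elsewhere. With an interval as the reconstruction alphabet, every coefficient in $[-1/2,0]$ occurs.
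\end{abstract}

\section{Introduction}
In variable-length lossy compression of a memoryless source, the \emph{redundancy} at blocklength $n$ is the least expected rate minus the rate-distortion function. It has been studied under the \emph{$d$-semifaithful} constraint, which bounds the block distortion almost surely, and under the weaker \emph{average-distortion} constraint. We call $a$ the \emph{coefficient} if the redundancy is $(a+o(1))\frac{\log n}{n}$.\footnote{Logarithms are natural unless a base is shown, and lengths are converted to nats.}

For prefix-free codes the coefficient is now known. Zhang \emph{et al.}~\cite{ZYW} placed it between $1/2$ and $1$ in the $d$-semifaithful case, under regularity conditions. Sriramu and Wagner~\cite{SW} proved that it equals $1/2$ under both constraints for symmetric source-distortion pairs. They also observed that a straight segment of the rate-distortion function ending at rate zero can lower the average-distortion coefficient. Fan~\cite{Fan} then treated finite alphabets and, under regularity conditions, general ones. The $d$-semifaithful coefficient is $1/2$ or $1$. The average-distortion coefficient lies in $(0,1/2]$, and equals $1/2$ unless some optimal test channel has an uninformative output. Flamich \emph{et al.}~\cite{FHAL} give a multi-letter expression that is within $O(1/n)$ of the optimal average-distortion rate.

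By~\cite{SW}, a symmetric source gains nothing at this order when its distortion is allowed to fluctuate. We ask whether this is a property of the source or of the prefix condition. A fluctuating distortion comes with a fluctuating length, and a prefix-free code pays to describe that length. When a block is stored as a file, however, the decoder is given the length, and every binary string is a legal codeword. Such codes are called \emph{one-to-one}.

In lossless coding of a nonuniform source on a finite alphabet, one-to-one codes have coefficient $-1/2$~\cite{SV}. In lossy coding we know only of bounds. Kostina \emph{et al.}~\cite{KPV} locate the $d$-semifaithful redundancy to within $O(\frac{\log n}{n})$ and show that $1/2$ is achievable. Under the average constraint, the Poisson functional representation of Li and El Gamal~\cite{LEG} achieves redundancy $O(1/n)$; see also~\cite{Li}. In the other direction, the inequality of Alon and Orlitsky~\cite{AO} shows that dropping the prefix condition lowers any coefficient by at most one.

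We close these gaps for compact alphabets and a continuous distortion measure, at interior distortion levels. Let the total distortion have mean at most $nD$ and never exceed $nD+v$. Theorem~\ref{thm:main} says that the $d$-semifaithful coefficient ($v=0$) is $1/2$, and that each doubling of $v$ then saves one bit, up to a bounded total error. The savings stop at $v=nw_n$, where $w_n$ is the half-width over which the rate-distortion curve bends by $1/n$. For a symmetric pair the coefficient falls from $1/2$ to $0$, so the equality in~\cite{SW} is due to the prefix condition. Inside any straight segment it falls to $-1/2$. We also characterize the sequences that occur as the average-distortion redundancy (Theorem~\ref{thm:inverse}).

The achievability proof runs the construction of~\cite{LEG} on many codebooks at once. Their rates are spread along the flat part of the curve, far enough apart that the message length identifies the codebook. The encoder thus chooses among them almost for free.

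The converse compares the length with the tilted information, as in~\cite{Kon,KV}. It sharpens this comparison with concentration-function bounds, as in~\cite[Lemma~47]{PPV} and in the one- and two-dimensional estimates of Fan~\cite{Fan}. The new step replaces the Kraft inequality. We use one tangent of the curve for long messages and another for short ones, which makes the contributions of the different lengths summable.

\section{Problem Setup}
Let $\cX$ and $\cY$ be compact metric spaces, for example finite sets. The source $X^n$ is i.i.d.\ with distribution $P_X$. The distortion measure $d:\cX\times\cY\to[0,\infty)$ is continuous and normalized so that $\min_y d(x,y)=0$ for every $x$. We write $d_n(x^n,y^n)=\sum_i d(x_i,y_i)$ for the \emph{total} distortion, and fix
\begin{equation}
0<D<D^*:=\min_y E[d(X,y)].
\end{equation}

\begin{definition}
A \emph{one-to-one scheme} $(f,g,U)$ consists of common randomness $U$, independent of $X^n$, and arbitrary measurable maps $f:\cX^n\times\mathcal{U}\to\{0,1\}^*$ and $g:\{0,1\}^*\times\mathcal{U}\to\cY^n$. Its output is $Y^n=g(f(X^n,U),U)$. Its length $T$ is $\log 2$ times the number of bits in $f(X^n,U)$. For a \emph{slack} $v\in[0,\infty]$, let $L_n(D,v)$ be the infimum of $E[T]$ subject to
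\begin{align}
E[d_n(X^n,Y^n)]&\le nD, \label{eq:mean}\\
d_n(X^n,Y^n)&\le nD+v\quad\text{a.s.} \label{eq:peak}
\end{align}
\end{definition}
Thus $v=0$ is the $d$-semifaithful problem and $v=\infty$ is the average-distortion problem.

\subsection{Rate-distortion function}
Let $R_I(D)$ be the minimum of $I(X;Y)$ subject to $E[d(X,Y)]\le D$. It is attained, by weak compactness and lower semicontinuity. On $(0,D^*)$ the function $R_I$ is finite, positive, convex and strictly decreasing. Let $D_I$ be its inverse and put $R=R_I(D)$. Fix $w_0>0$ such that $\cI=[R-2w_0,R+2w_0]$ lies in the open interval $R_I((0,D^*))$.

\begin{definition}[Flatness width]
$w_n$ is the largest $w\in[0,w_0]$ such that
\begin{equation}
D_I(R+w)+D_I(R-w)-2D\le 1/n. \label{eq:width}
\end{equation}
\end{definition}
Changing $w_0$ changes $w_n$ by a bounded factor. Below, $n$ is large. The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $(P_X,d,D,w_0)$.

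We use the standard description of optimal test channels~\cite{Csiszar}. For $r\in\cI$, fix an optimal channel $V_r$ of rate $r$ with output distribution $Q_r$, and let $-s_r$ be any subgradient of $D_I$ at $r$. Put
\begin{align}
\gamma_r(x)&=-s_r\log\int e^{-d(x,y)/s_r}\,dQ_r(y),\\
\imath_r(x,y)&=\big(\gamma_r(x)-d(x,y)\big)/s_r.
\end{align}
Then $V_r(\cdot|x)$ has density $e^{\imath_r(x,\cdot)}$ with respect to $Q_r$, and
\begin{equation}
E_{P_X}\big[e^{\imath_r(X,y)}\big]\le1\quad\text{for every }y\in\cY. \label{eq:kkt}
\end{equation}
In particular, $E[\gamma_r(X)]=D_I(r)+s_rr$. Extend $\imath_r$ additively to blocks, and let $S_r=\sum_i(\gamma_r(x_i)-E[\gamma_r(X)])$. Then
\begin{equation}
\imath_r(x^n,y^n)=nr+\frac{S_r+nD_I(r)-d_n(x^n,y^n)}{s_r}. \label{eq:id}
\end{equation}
On $\cI$ the slopes $s_r$ lie in an interval $[s_{\min},s_{\max}]\subset(0,\infty)$. Hence a single constant $B$ bounds the single-letter functions $d$, $\gamma_r$ and $|\imath_r|$.

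\begin{lemma}\label{lem:smooth}
For $r,r'\in\cI$,
\begin{align}
E\big[\Var_{V_r}(d(X,Y)\,|\,X)\big]&\ge c, \label{eq:var}\\
|s_r-s_{r'}|&\le C|r-r'|, \label{eq:lip}\\
E\big[(\gamma_r(X)-\gamma_{r'}(X))^2\big]&\le C|s_r-s_{r'}|\,|r-r'|. \label{eq:stab}
\end{align}
In particular, $D_I$ is differentiable on $\cI$ and $w_n\ge c/\sqrt n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Main Result}
\begin{theorem}\label{thm:main}
For compact alphabets, continuous $d$ and $0<D<D^*$, we have, uniformly in $v\in[0,\infty]$,
\begin{multline}
L_n(D,v)=nR_I(D)+\tfrac12\log n\\
-\log\big(1+\min\{v,nw_n\}\big)+O(1). \label{eq:main}
\end{multline}
In particular,
\begin{align}
L_n(D,0)&=nR_I(D)+\tfrac12\log n+O(1),\\
L_n(D,\infty)&=nR_I(D)-\log(\sqrt n\,w_n)+O(1). \label{eq:avg}
\end{align}
\end{theorem}
No uniqueness of the optimal test channel is assumed. For finite alphabets only the two extreme orders of $w_n$ occur.

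\begin{corollary}\label{cor:finite}
Let $\cX$ and $\cY$ be finite and $0<D<D^*$. If $R_I$ is affine on a neighborhood of $D$, then
\begin{equation}
L_n(D,\infty)=nR_I(D)-\tfrac12\log n+O(1).
\end{equation}
Otherwise $L_n(D,\infty)=nR_I(D)+O(1)$.
\end{corollary}
The symmetric pairs of~\cite{SW} have strictly convex $R_I$, so they fall in the second case. Infinite alphabets allow much more.

\begin{theorem}\label{thm:inverse}
Call a real sequence $(\rho_n)$ \emph{admissible} if it is bounded above and
\begin{equation}
|\rho_n-\rho_m|\le\tfrac12|\log n-\log m|\quad\text{for all }m,n.
\end{equation}
In the setting of Theorem~\ref{thm:main} there is an admissible sequence such that
\begin{equation}
L_n(D,\infty)=nR_I(D)+\rho_n+O(1). \label{eq:inverse}
\end{equation}
Conversely, every admissible sequence satisfies (\ref{eq:inverse}) for the uniform source on $\{0,1\}$ with $\cY=[\frac15,\frac45]$, some continuous $d$, and some $0<D<D^*$.
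\end{theorem}
Thus every coefficient in $[-1/2,0]$ occurs. The total redundancy can also be $-\log\log n+O(1)$, or oscillate so that no coefficient exists. Corollary~\ref{cor:finite} and Theorem~\ref{thm:inverse} are proved in Section~\ref{sec:straight}.

\section{Proof of the achievability result}
Let $v'=\min\{v,nw_n\}$. For a small constant $c_0\in(0,1)$, put
\begin{equation}
u=\lfloor c_0\min\{v',\sqrt n\}\rfloor,\qquad J=\lfloor c_0v'/\sqrt n\rfloor,
\end{equation}
and $M=2J+1$. Since $2\lfloor t\rfloor+1\ge\max\{1,t\}$ for $t\ge0$,
\begin{equation}
(2u+1)M\ge c(1+v'). \label{eq:count}
\end{equation}
We use $M$ codebooks, with rates
\begin{equation}
r_j=R+\frac{j}{\sqrt n}+\frac{1}{ns_{\min}},\qquad |j|\le J.
\end{equation}
In this section a subscript $j$ stands for $r_j$, and $D_j=D_I(r_j)$. The last term of $r_j$ lowers $D_I$ by at least $1/n$. Since $J/\sqrt n\le w_n$, pairing $j$ with $-j$ in (\ref{eq:width}) gives
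\begin{equation}
\frac1M\sum_jD_j\le D. \label{eq:avgD}
\end{equation}

Let $m_j$ and $\sigma_j^2$ be the mean and variance of $d_n(x^n,Y^n)$ under $V_j^{\times n}(\cdot|x^n)$. Call $x^n$ \emph{typical} if, for every $j$,
\begin{equation}
|m_j-nD_j|\le n^{2/3},\quad |S_j|\le n^{2/3},\quad \sigma_j^2\ge\kappa n,
\end{equation}
where $\kappa$ is half the constant in (\ref{eq:var}). By Hoeffding's inequality, $X^n$ is atypical with probability $O(\sqrt n\,e^{-cn^{1/3}})$.

The first bit of the message says whether $x^n$ is typical. By compactness, finitely many letters cover $\cX$ within distortion $D$. An atypical sequence is quantized with these letters, using $O(n)$ bits and incurring $d_n\le nD$. This adds $o(1)$ to $E[T]$. In the rest of the section, expectations are restricted to typical sequences.

\emph{The channels.} Let $C_0$ be the constant of Lemma~\ref{lem:slab}. For $|k|\le u$, consider the disjoint shells
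\begin{equation}
\{y^n:\ C_0(k-1)<d_n(x^n,y^n)-nD_j\le C_0k\},
\end{equation}
and let $p_{jk}$ be their probabilities under $V_j^{\times n}(\cdot|x^n)$. As $u\le\sqrt n$, Lemma~\ref{lem:slab} gives
\begin{equation}
0\le-\log p_{jk}\le\tfrac12\log n+C+C(m_j-nD_j)^2/n. \label{eq:shell}
\end{equation}
The last term has expectation $O(1)$.

Let $W_j(\cdot|x^n)$ choose $k$ uniformly and then sample from $V_j^{\times n}(\cdot|x^n)$ conditioned on shell $k$. Its mean total distortion lies in $[nD_j-C_0,nD_j]$. On shell $k$, its log-density with respect to $Q_j^{\times n}$ is
\begin{equation}
\Lambda_j=\imath_j(x^n,y^n)-\log p_{jk}-\log(2u+1). \label{eq:Lambda}
\end{equation}
Outside the shells $\Lambda_j=-\infty$.

\emph{The selection rule.} For each $j$, independently, the common randomness supplies a unit-rate Poisson process $\tau_{j,1}<\tau_{j,2}<\cdots$ and i.i.d.\ codewords $Y^n_{j,i}\sim Q_j^{\times n}$. The encoder selects the pair $(j,i)=(\hat\jmath,K)$ with the smallest score
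\begin{equation}
\tau_{j,i}\exp\big(-\Lambda_j(x^n,Y^n_{j,i})\big).
\end{equation}
The output is $Y^n=Y^n_{\hat\jmath,K}$.

Given $x^n$, the mapping theorem shows that the (score, codeword) pairs of codebook $j$ form a Poisson process with intensity $dt\times W_j(\cdot|x^n)$. Hence $\hat\jmath$ is uniform, $Y^n\sim W_{\hat\jmath}(\cdot|x^n)$, and the winning score $\Theta$ is independent of both, with mean $1/M$. By (\ref{eq:avgD}), constraint (\ref{eq:mean}) holds. Moreover,
\begin{equation}
d_n\le nD+s_{\max}J\sqrt n+C_0u,
\end{equation}
so (\ref{eq:peak}) holds once $c_0(s_{\max}+C_0)\le1$.

Given the winner and its score, the other points form the original Poisson processes restricted to scores above $\Theta$. The conditional mean of $K-1$ is therefore at most $\tau_{\hat\jmath,K}=\Theta e^{\Lambda_{\hat\jmath}}$. With $A=\Lambda_{\hat\jmath}(X^n,Y^n)-\log M$, this gives
\begin{equation}
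E[K\,|\,X^n,\hat\jmath,Y^n]\le1+e^A. \label{eq:index}
\end{equation}
From (\ref{eq:id}), (\ref{eq:count}), (\ref{eq:shell}) and (\ref{eq:Lambda}) we obtain
\begin{align}
E[A]&\le nR+\tfrac12\log n-\log(1+v')+C, \label{eq:EA}\\
E|A-nr_{\hat\jmath}|&\le C\sqrt n. \label{eq:spread}
\end{align}
Here we used that $\hat\jmath$ is uniform given $X^n$, and that each $S_j$ has mean zero and variance $O(n)$ before the negligible restriction to typical sequences. Typicality also gives $A>0$.

\emph{The message.} Let $\ell=\lceil\log_2\max\{K,e^A\}\rceil$. Then $\ell\log2\ge A$, while (\ref{eq:index}) and Jensen's inequality give
\begin{equation}
E[\ell\log2-A]\le\log2+E[\log(2+e^{-A})]\le\log6. \label{eq:ell}
\end{equation}
By (\ref{eq:spread}) and (\ref{eq:ell}), the integer
\begin{equation}
\delta=\hat\jmath-\left\lfloor\frac{\ell\log2-nR}{\sqrt n}\right\rfloor
\end{equation}
has $E|\delta|\le C$. After the first bit, the encoder sends the sign of $\delta$, then $|\delta|$ in unary, and then $K-1$ in exactly $\ell$ bits. The decoder reads $\delta$ and learns $\ell$ from the number of remaining bits. It thus recovers $\hat\jmath$ and $K$. Hence $E[T]\le E[A]+C$, and (\ref{eq:EA}) proves the upper bound in (\ref{eq:main}).

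\section{Proof of the converse result}
Fix a scheme that satisfies (\ref{eq:mean}) and (\ref{eq:peak}), with $E[T]<\infty$. It suffices to prove the two bounds
\begin{align}
E[T]&\ge nR-\log(\sqrt n\,w_n)-C, \label{eq:convA}\\
E[T]&\ge nR+\tfrac12\log n-\log(1+v)-C. \label{eq:convB}
\end{align}
The union bounds below are taken with $U$ fixed, so that each string has a fixed reconstruction, and are then averaged over $U$.

\subsection{The bound from flatness}
We first choose two rates $r_-\le R\le r_+$ and write $s_\pm=s_{r_\pm}$. If $w_n=w_0$, take $r_\pm=R$ and $\eta=0$. Otherwise (\ref{eq:width}) is an equality at $w_n$, and convexity gives
\begin{equation}
s_{R-w_n}-s_{R+w_n}\ge\frac{1}{nw_n}=:2\eta.
\end{equation}
Since $s_r$ is continuous by (\ref{eq:lip}), there is $w\le w_n$ such that $r_\pm=R\pm w$ satisfy $s_--s_+=2\eta$. In both cases we can write $s_\pm=\bar s\mp\eta$, and $\eta\le C/\sqrt n$.

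Define
\begin{equation}
N_\pm=S_{r_\pm}+n\big[D_I(r_\pm)-D+s_\pm(r_\pm-R)\big].
\end{equation}
By convexity, the bracket lies between $-|s_\pm-s_R|\,|r_\pm-R|$ and $0$. Hence $E[N_\pm]\in[-1,0]$. Each of $N_\pm$ may fluctuate on the scale $\sqrt n$, but (\ref{eq:stab}) gives
\begin{equation}
\Var(N_+-N_-)\le Cn\eta w_n\le C.
\end{equation}
Let $(\hat r,\hat s,\hat N)$ equal $(r_+,s_+,N_+)$ if $T\ge nR$, and $(r_-,s_-,N_-)$ otherwise. Although this choice depends on the source,
\begin{equation}
E[\hat N]\ge E[N_+]-E|N_+-N_-|\ge-C. \label{eq:Nhat}
\end{equation}

Now put
\begin{equation}
Z=T+\eta|T-nR|/\hat s-\imath_{\hat r}(X^n,Y^n).
\end{equation}
Since $\hat s(T-nR)+\eta|T-nR|=\bar s(T-nR)$, identity (\ref{eq:id}) gives
\begin{equation}
\hat sZ=\bar s(T-nR)+(d_n-nD)-\hat N.
\end{equation}
Taking expectations and using (\ref{eq:mean}) and (\ref{eq:Nhat}),
\begin{equation}
\bar s\,(E[T]-nR)\ge E[\hat sZ]-C. \label{eq:reduce}
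\end{equation}

It remains to bound the lower tail of $Z$. There are $e^t$ strings of each length $t\in\{0,\log2,2\log2,\ldots\}$. By (\ref{eq:kkt}), Lemma~\ref{lem:tail} applies to the reconstruction of each string. For $z\le0$, the union bound gives
\begin{equation}
\Pr(Z\le z)\le Ce^z\sum_{t\le nB}\frac{e^{-\eta|t-nR|/s_{\max}}}{\sqrt{1+t}}. \label{eq:sum}
\end{equation}
Lengths above $nB$ do not contribute, because they force $Z>0$.

The sum in (\ref{eq:sum}) is at most $C\sqrt n\,w_n$. If $w_n=w_0$, this is immediate. Otherwise the terms with $t\ge nR/2$ add up to at most $C/(\eta\sqrt n)$. The remaining terms add up to at most $C\sqrt n\,e^{-c\eta n}\le C/(\eta\sqrt n)$, and $1/(\eta\sqrt n)=2\sqrt n\,w_n$.

Let $z_0=\min\{0,-\log(\sqrt n\,w_n)\}$. By Lemma~\ref{lem:smooth}, $z_0\ge-\log(\sqrt n\,w_n)-C$. Integrating (\ref{eq:sum}) over $z\le z_0$ gives $E[(z_0-Z)_+]\le C$. Therefore
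\begin{equation}
E[\hat sZ]\ge\bar sz_0-\eta|z_0|-C\ge\bar sz_0-C.
\end{equation}
Together with (\ref{eq:reduce}), this proves (\ref{eq:convA}).

\subsection{The bound from the slack}
Write $s$, $\imath$ and $S$ for $s_R$, $\imath_R$ and $S_R$. If $v>snR/8$, then (\ref{eq:convB}) follows from (\ref{eq:convA}) because $w_n\le w_0$. So assume $v\le snR/8$. We need a joint estimate for $\imath$ and $S$.

\begin{lemma}\label{lem:cell}
Let $q_n=1/\sqrt n$ if $\gamma_R(X)$ is a.s.\ constant, and $q_n=1/n$ otherwise. There is $\epsilon\in(0,sR/4)$ such that, for all $y^n$, $a\ge nR/2$ and $|b|\le\epsilon n$,
\begin{equation}
\Pr\big(\lfloor\imath(X^n,y^n)\rfloor=a,\ \lfloor S\rfloor=b\big)\le Cq_ne^{-a}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

By (\ref{eq:peak}) and (\ref{eq:id}), the unused distortion is
\begin{equation}
\Delta:=nD+v-d_n=s(\imath-nR)-S+v\ge0, \label{eq:unused}
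\end{equation}
where $\imath=\imath(X^n,Y^n)$. This time put
\begin{equation}
Z=T-\imath+\frac{\Delta}{s(1+v)}+\frac{|S|}{\sqrt n}.
\end{equation}
With $\mu=nD-E[d_n]\ge0$, we have
\begin{align}
E[Z]&=E[T]-nR-\frac{\mu}{s}+\frac{\mu+v}{s(1+v)}+\frac{E|S|}{\sqrt n}\nonumber\\
&\le E[T]-nR+C. \label{eq:reduceB}
\end{align}

Let $\mathcal G=\{|S|\le\epsilon n/2\}$. On $\mathcal G$, (\ref{eq:unused}) gives $\imath\ge3nR/4$, so $(a,b)=(\lfloor\imath\rfloor,\lfloor S\rfloor)$ is in the range of Lemma~\ref{lem:cell}. For given $(a,b)$, the event $Z\le z$ forces $T\le a+z-\pi_{ab}+C$, where
\begin{equation}
\pi_{ab}=\frac{|s(a-nR)-b+v|}{s(1+v)}+\frac{|b|}{\sqrt n}.
\end{equation}
At most $2e^t$ strings have length at most $t$. A union bound over $(a,b)$ and over these strings gives, for every real $z$,
\begin{equation}
\Pr(Z\le z,\mathcal G)\le Cq_ne^z\sum_{a,b}e^{-\pi_{ab}}\le Ce^z\,\frac{1+v}{\sqrt n}. \label{eq:tailB}
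\end{equation}
Indeed, summing over $a$ contributes a factor $C(1+v)$. Summing over $b$ contributes $C\sqrt n$, unless $\gamma_R(X)$ is constant, in which case only $b=0$ need be included.

The complement of $\mathcal G$ has exponentially small probability, and $Z\ge-nB$ always. Integrating (\ref{eq:tailB}) over $z\le\frac12\log n-\log(1+v)$ therefore gives
\begin{equation}
E[Z]\ge\tfrac12\log n-\log(1+v)-C.
\end{equation}
With (\ref{eq:reduceB}), this proves (\ref{eq:convB}) and Theorem~\ref{thm:main}.

\section{On Straight and Nearly Straight Rate-Distortion Functions}\label{sec:straight}
Straight segments occur already for finite alphabets; see~\cite[Sec.~VI]{SW}. We first show that a finite-alphabet curve cannot be nearly straight: wherever it leaves a tangent, it does so quadratically.

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
If $R_I$ is affine near $D$, then $w_n\ge c$ and (\ref{eq:avg}) applies. Otherwise, by Lemma~\ref{lem:smooth}, it suffices to show that $w_n\le C/\sqrt n$.

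Let $s=s_R$, and let $F(r)=D_I(r)-D+s(r-R)\ge0$ be the height of the curve above its tangent. Put
\begin{align}
\chi(y)&=-\log E\big[e^{\imath_R(X,y)}\big]\ge0,\\
W(x|y)&=P_X(x)\,e^{\imath_R(x,y)+\chi(y)}.
\end{align}
Write $Q\circ W$ for the joint distribution $Q(y)W(x|y)$. Let $\mathcal Q$ be the polytope of distributions $Q$ for which $Q\circ W$ has $X$-marginal $P_X$ and $E_Q[\chi]=0$. It contains $Q_R$. For $Q\in\mathcal Q$, the mutual information of $Q\circ W$ equals the mean of $\imath_R$. The rate and distortion of $Q\circ W$ thus lie on the tangent, and hence on the curve.

For $r\in\cI$, let $P_r$ be the joint distribution given by $P_X$ and $V_r$. Then
\begin{equation}
F(r)/s=r-E_{P_r}[\imath_R]=D_{\mathrm{KL}}(P_r\|Q_r\circ W)+E_{Q_r}[\chi].
\end{equation}
By Pinsker's inequality, $\|P_r-Q_r\circ W\|_1\le C\sqrt{F(r)}$. So $Q_r$ violates the linear constraints defining $\mathcal Q$ by at most $C\sqrt{F(r)}$. Hoffman's theorem~\cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence some $Q\in\mathcal Q$ has $\|P_r-Q\circ W\|_1\le C\sqrt{F(r)}$.

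The distortion of $Q\circ W$ is then within $C\sqrt{F(r)}$ of $D_I(r)$. Since $Q\circ W$ lies on the tangent, its rate is within $C\sqrt{F(r)}$ of $r$. Thus $F(r)$ is at least $c$ times the squared distance from $r$ to the interval of rates where the curve touches its tangent.

By assumption, $R$ is not interior to that interval. So one of $R\pm w$ is at distance $w$ from it, and $F(R+w)+F(R-w)\ge cw^2$. This gives $w_n\le C/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
The left side of (\ref{eq:width}) is convex in $w$ and vanishes at $0$. Hence $w_n$ is nonincreasing and $nw_n$ is nondecreasing. Together with $w_n\ge c/\sqrt n$, this says that $\rho_n=-\log(\sqrt n\,w_n)$ is admissible. The first claim now follows from (\ref{eq:avg}).

Conversely, let $(\rho_n)$ be admissible and put $\omega_n=e^{-\rho_n}/\sqrt n$. Then $\omega_n$ is nonincreasing, $n\omega_n$ is nondecreasing, and $\sqrt n\,\omega_n$ is bounded away from zero. Define
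\begin{align}
\psi_0(t)&=\sup_m\frac1m\left(\frac{|t|}{\omega_m}-1\right)_+,\\
\psi(t)&=\min_{t'}\big\{\psi_0(t')+\tfrac12(t-t')^2\big\}.
\end{align}
We have $\psi_0(t)\le1/n$ exactly when $|t|\le\inf_m\omega_m(1+m/n)$. By the two monotonicity properties, this infimum lies in $[\omega_n,2\omega_n]$. The Moreau envelope $\psi$ is even and convex, vanishes at $0$, and has a $1$-Lipschitz derivative. Its sublevel set $\{\psi\le1/n\}$ is an interval $[-a_n,a_n]$ with
\begin{equation}
\omega_n\le a_n\le2\omega_n+\sqrt{2/n}. \label{eq:an}
\end{equation}

Let $G(r)=-r+\frac12\psi(r-0.1)$. On $[0,\log2]$ it is convex, with $G'\le-0.7$ and $G''\le\frac12$ almost everywhere. Put
\begin{equation}
k(p)=\log2+p\log p+(1-p)\log(1-p)
\end{equation}
and $\phi=G\circ k$. Since $k''=2+2\cosh k'\ge(k')^2$,
\begin{equation}
\phi''=G'(k)\,k''+G''(k)\,(k')^2\le0\quad\text{a.e.}
\end{equation}
As $\phi'$ is locally Lipschitz on $(0,1)$, the function $\phi$ is concave on $[0,1]$.

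We take as distortion measure the proper scoring rule generated by $\phi$~\cite{Savage}:
\begin{equation}
d(x,y)=\phi(y)+\phi'(y)(x-y)-d_0
\end{equation}
for $x\in\{0,1\}$ and $y\in[\frac15,\frac45]$. It is continuous. Because $\phi(p)=\phi(1-p)$, one constant $d_0$ makes $\min_yd(x,y)=0$ for both values of $x$.

For any test channel, let $p_Y=\Pr(X=1|Y)$. Then $I(X;Y)=E[k(p_Y)]$. The concavity of $\phi$ and the convexity of $G$ give
\begin{equation}
E[d(X,Y)]+d_0\ge E[\phi(p_Y)]\ge G(I(X;Y)).
\end{equation}
Equality holds when $Y$ is uniform on $\{p,1-p\}\subset\cY$ and $p_Y=Y$. Therefore $D_I(r)=G(r)-d_0$ for $0<r<k(\frac15)=0.19\ldots$.

Take $R=0.1$ and $w_0=0.04$. The left side of (\ref{eq:width}) is then $\psi(w)$, so $w_n=\min\{a_n,w_0\}$. By (\ref{eq:an}), $w_n$ is within constant factors of $\omega_n$. Now (\ref{eq:avg}) gives (\ref{eq:inverse}).
\end{proof}

Theorem~\ref{thm:main} does not extend to infinite distortion values. Take fair bits, let an erasure cost one, and forbid errors, so that $R_I(D)=(1-D)\log2$. The encoder can read the first $\log_2n-O(1)$ source bits as an integer $j$ and send only the next $k+j$ source bits, where $k$ is fixed to meet the average constraint. The decoder recovers $j$ from the length. The total redundancy is then at most $-\log n+O(1)$, below anything that (\ref{eq:avg}) allows.

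\onecolumn
\appendices

\section{Proofs of lemmas}\label{app:lemmas}
Both proofs use the general estimates of Appendix~\ref{app:ld}.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
All expectations are under $P_X$ and $V_r$. Write $s=s_r$ and $s'=s_{r'}$. Since $E[e^{-\imath_r}|X]=1$, inequality (\ref{eq:meanvar}) applied given $X$ yields
\begin{equation}
r=E[\imath_r]\le C\,E[\Var(\imath_r|X)]=Cs^{-2}E[\Var(d|X)].
\end{equation}
As $\cI$ is bounded away from zero, this proves (\ref{eq:var}).

Let $\zeta=\imath_{r'}-\imath_r$, so that $|\zeta|\le2B$. By (\ref{eq:kkt}), $E[e^\zeta]=E_{P_X\times Q_r}[e^{\imath_{r'}}]\le1$. Therefore
\begin{equation}
cE[\zeta^2]\le E[e^\zeta-1-\zeta]\le-E[\zeta]=\frac{D_I(r)-D_I(r')+s'(r-r')}{s'}\le\frac{(s'-s)(r-r')}{s'}, \label{eq:zeta}
\end{equation}
where the last step uses $D_I(r')\ge D_I(r)-s(r'-r)$.

Up to a function of $X$, $\zeta$ equals $(1/s-1/s')\,d$. Hence (\ref{eq:var}) gives $E[\zeta^2]\ge c(s-s')^2$, and (\ref{eq:lip}) follows from (\ref{eq:zeta}). Next, $\gamma_{r'}-\gamma_r=s'\zeta+(s'-s)\imath_r$, so (\ref{eq:zeta}) and (\ref{eq:lip}) give (\ref{eq:stab}).

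The argument allows $r=r'$ with two different subgradients, so $D_I$ is differentiable. By (\ref{eq:lip}), the left side of (\ref{eq:width}) is at most $Cw^2$, which gives $w_n\ge c/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
If $\gamma_R(X)$ is a.s.\ constant, the claim follows from Lemma~\ref{lem:tail}. Otherwise let $\xi_i=\imath_R(X_i,y_i)$ and $h_i=\gamma_R(X_i)-E[\gamma_R(X)]$. Let $\tilde P$ be the product measure under which $X_i$ has density $e^{\xi_i}/E[e^{\xi_i}]$ with respect to $P_X$. By (\ref{eq:kkt}), the probability in the lemma is at most $e^{-a}$ times the $\tilde P$-probability of the same event. We show that the latter is at most $C/n$.

By (\ref{eq:compare}), each $h_i$ has standard deviation at least $\sigma:=e^{-B}\sqrt{\Var(\gamma_R(X))}>0$ under $\tilde P$. Choose $\epsilon<\min\{sR/4,\ \sigma R/(32B)\}$. Let $(\mu_1,\mu_2)$ and $\Sigma$ be the mean and covariance of $(\sum_i\xi_i,\sum_ih_i)$ under $\tilde P$. If $\mu_1<nR/4$ or $|\mu_2|>2\epsilon n$, the event requires a deviation of order $n$, and Chebyshev's inequality gives $C/n$.

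In the remaining case, fix real $\alpha,\beta$ and put
\begin{equation}
q=\Big(\frac1n\sum_i\Var_{\tilde P}(\alpha\xi_i+\beta h_i)\Big)^{1/2}.
\end{equation}
We have $E[h_i]=0$, and $E[\xi_i]\le0$ by (\ref{eq:kkt}) and Jensen's inequality. Hence (\ref{eq:compare}) and the Cauchy--Schwarz inequality give
\begin{equation}
e^{2B}q\ge\frac1n\Big|\sum_i(\tilde E-E)[\alpha\xi_i+\beta h_i]\Big|\ge\frac R4|\alpha|-2\epsilon|\beta|.
\end{equation}
The triangle inequality gives $q\ge\sigma|\beta|-B|\alpha|$. Multiplying the first inequality by $8B/R$ and adding the second, we obtain $Cq\ge B|\alpha|+\sigma|\beta|/2$. Thus both eigenvalues of $\Sigma$ are at least $cn$, and Lemma~\ref{lem:esseen} gives the bound $C/n$.
\end{proof}

\section{Large Deviations Results}\label{app:ld}
In this appendix, constants depend only on the parameters named in each statement.

\subsection{Exponentially tilted distributions}
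If $|\xi|\le B$ and $E[e^{-\xi}]\ge1$, then
\begin{equation}
E[\xi]\le\log E\big[e^{-(\xi-E[\xi])}\big]\le C_B\Var(\xi), \label{eq:meanvar}
\end{equation}
because $e^{-t}\le1-t+C_Bt^2$ for $|t|\le2B$.

Next, let $\tilde P$ have density $e^\xi/E[e^\xi]$ with respect to $P$, where $|\xi|\le B$. This density lies in $[e^{-2B},e^{2B}]$. So for every bounded $\varphi$,
\begin{equation}
\Var_{\tilde P}(\varphi)\ge e^{-2B}\Var_P(\varphi),\qquad
|\tilde E[\varphi]-E[\varphi]|\le E\big|\varphi-\tilde E[\varphi]\big|\le e^{2B}\sqrt{\Var_{\tilde P}(\varphi)}. \label{eq:compare}
\end{equation}

\subsection{Sums of independent variables}
\begin{lemma}\label{lem:esseen}
Let $H$ be a sum of independent random vectors in $\mathbb R^k$, $k\le2$, whose coordinates are bounded by $B$ in absolute value. Let $\Sigma$ be its covariance. Then $H$ lies in any given unit cube with probability at most $C/\sqrt{\det\Sigma}$.
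\end{lemma}
\begin{proof}
Esseen's inequality~\cite{Esseen} bounds the probability by $C_\tau\int_{|t|\le\tau}|E[e^{\mathrm i\langle t,H\rangle}]|\,dt$, for any $\tau>0$. Take $\tau=1/(3B)$. For a summand $\xi$, an independent copy $\xi'$ and $|t|\le\tau$,
\begin{equation}
\big|E[e^{\mathrm i\langle t,\xi\rangle}]\big|^2=E[\cos\langle t,\xi-\xi'\rangle]\le1-\tfrac12\Var\langle t,\xi\rangle.
\end{equation}
The integrand is therefore at most $\exp(-t^{\mathsf T}\Sigma t/4)$. Integrating over $\mathbb R^k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\xi_1,\ldots,\xi_n$ be independent, with $|\xi_i|\le B$ and $E[e^{\xi_i}]\le1$. Their sum $H$ satisfies
\begin{equation}
\Pr(H\ge t)\le\frac{Ce^{-t}}{\sqrt{1+t}}\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $t\ge1$. Tilt each $\xi_i$ by $e^{\xi_i}/E[e^{\xi_i}]$, and let $\mu$ and $\sigma^2$ be the tilted mean and variance of $H$. Then $\Pr(H\ge t)\le\tilde E[e^{-H}\Ind\{H\ge t\}]$. Since $\tilde E[e^{-\xi_i}]\ge1$, inequality (\ref{eq:meanvar}) gives $\mu\le C_B\sigma^2$.

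If $\sigma^2\ge t/(2C_B)$, apply Lemma~\ref{lem:esseen} to each interval $[t+j,t+j+1)$ and sum over $j\ge0$. This bounds the expectation by $Ce^{-t}/\sqrt t$. Otherwise $\mu\le t/2$, and Chebyshev's inequality bounds it by $4\sigma^2e^{-t}/t^2\le Ce^{-t}/t$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $H$ be a sum of $n$ independent variables bounded by $B$ in absolute value, with mean $\mu$ and variance at least $\kappa n$. There are constants $C_0,C$ such that, for all large $n$ and $|t-\mu|\le2n^{2/3}$,
\begin{equation}
\Pr(t-C_0<H\le t)\ge\frac{1}{C\sqrt n}\exp\left(-\frac{C(t-\mu)^2}{n}\right).
\end{equation}
\end{lemma}
\begin{proof}
Under the tilt $e^{\theta H}/E[e^{\theta H}]$ with $|\theta|\le1$, the variance $\sigma_\theta^2$ of $H$ lies in $[e^{-2B}\kappa n,B^2n]$, by (\ref{eq:compare}). This variance is the derivative of the tilted mean. Hence some $\theta$ with $|\theta|\le C|t-\mu|/n\le1$ makes the tilted mean equal to $t$.

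For large $n$, the Gaussian distribution with this mean and variance gives $(t-C_0,t]$ probability at least $C_0/(3\sigma_\theta)$. The Berry--Esseen error for an interval is at most $C'B/\sigma_\theta$, where $C'$ is absolute. With $C_0=3(C'B+1)$, the interval therefore has tilted probability at least $1/\sigma_\theta\ge1/(B\sqrt n)$.

On this interval, Jensen's inequality bounds the likelihood ratio by
\begin{equation}
e^{-\theta H}E[e^{\theta H}]\ge e^{-\theta(H-\mu)}\ge e^{-|\theta||t-\mu|-C_0}.
\end{equation}
Undoing the tilt proves the claim.
\end{proof}

\end{document}
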